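\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\glob}{\mathrm{glob}}

\title{Blind influence in a dynamical model of structural balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the model $\dot X=X^2$ of structural balance, in which a signed social network splits into two factions in finite time. An agent who knows the whole network can choose these factions by perturbing its own friendliness levels. Here we ask what it costs to do without that knowledge. We study sequences of perturbations that are fixed in advance and completed before the system blows up, on networks of $n$ agents with spectral norm at most one. The cost is the total magnitude of the perturbations. An agent who knows only its own friendliness levels pays order $\sqrt n$ in the worst case with one perturbation, but a bounded amount with two. An agent who knows none of the friendliness levels can still impose any factions on all such networks at once. Its least cost is of order $n^{1/(2r-1)}$ with a fixed number $r\ge2$ of perturbations, and is $(\frac14+o(1))\ln^2n$ when their number is unrestricted. We also determine the worst-case cost for estimates of a given accuracy, and obtain corresponding laws for Gaussian random networks with at most $n/8$ perturbations.
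\end{abstract}

\section{Introduction}
Methods for steering a large network usually start from a description of its state. In a social network such a description is hard to obtain, especially for one of its members. A country may know how it stands with each of the others, but it has much poorer information about how they stand with one another. In this paper, we determine how such ignorance limits influence in a dynamical model of friendly and hostile relationships.

The model rests on the theory of \emph{structural balance}. Heider \cite{heider} argued that a triangle of relationships is under strain when it contains an odd number of hostile links. Cartwright and Harary \cite{ch} proved that a complete signed graph has no such triangle exactly when it consists of two factions, friendly within and hostile between, one of which may be empty. A recent review is \cite{review}.

Ku{\l}akowski et al.\ \cite{kulakowski} proposed continuous dynamics for a matrix $X$ of real-valued friendliness levels. Marvel et al.\ \cite{marvel} proved that under $\dot X=X^2$ the factions are generically read off from the leading eigenvector of the initial state, provided its eigenvalue is positive. Summers and Shames \cite{ss}, whose work is the closest to ours, showed that any one agent can give this eigenvector any sign pattern by a single perturbation of its own row and column. They used the magnitude of the perturbation as a centrality measure. Later work has treated groups of influencing agents \cite{ssc} and control through a leader in a Heider balance model \cite{wongkaew}. The perturbation in \cite{ss} is computed from the entire initial matrix, and to our knowledge it has not been asked whether the agent needs this information. Driving many systems with one input is the subject of ensemble control \cite{lk,ks}, and our question is of that type, with the ensemble indexed by the initial state.

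We allow the agent several perturbations, all chosen in advance and all applied before the system blows up. Two perturbations turn out to replace knowledge of the other agents' relationships. The agent first does the opposite of what it wants and then reverses itself, and the unknown relationships cancel exactly. Further perturbations compensate for not knowing its own relationships, because a period of low self-confidence erases them at an exponential rate. Our main result is that this strategy of withdrawal, feint and reversal is optimal, up to a constant factor for each fixed number of perturbations and asymptotically when the number is free. Table~\ref{tab} gives the resulting costs.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Friendliness levels known & $r=1$ & fixed $r\ge2$ & $r$ unrestricted\\
\hline
all \cite{ss} & $O(1)$ & $O(1)$ & $O(1)$\\
the agent's own & $\Theta(\sqrt n)$ & $O(1)$ & $O(1)$\\
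none & $\Theta(\sqrt n)$ & $\Theta(n^{1/(2r-1)})$ & $(\frac14+o(1))\ln^2 n$\\
\hline
\end{tabular}
\caption{Worst-case cost of imposing given factions with $r$ perturbations, for networks of $n$ agents with spectral norm at most one.}
\label{tab}
\end{table}

Section 2 describes the model and the admissible plans. Section 3 states and proves the results. Section 4 works through a small example, and Section 5 concludes with some open questions.

\section{A Dynamical Model with Planned Perturbations}
In this section, we recall the model and fix notation. There are $n\ge3$ agents, and the state is a symmetric matrix $X\in\mathbf R^{n\times n}$. The entry $x_{ij}$ is the friendliness between agents $i$ and $j$, and $x_{ii}$ is the self-confidence of agent $i$. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\|\cdot\|$ is the Euclidean or spectral norm. The state evolves by
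\begin{equation}\label{dyn}
\dot X=X^2 .
\end{equation}
The solution starting from $Z$ exists on $[0,\tau]$ if and only if $I-\tau Z\succ0$. Its value at time $\tau>0$ is then
\begin{equation}\label{flow}
Z[\tau]=(I-\tau Z)^{-1}Z=\tau^{-1}\big((I-\tau Z)^{-1}-I\big).
\end{equation}

\begin{theorem}[\cite{marvel}]\label{thm:marvel}
If $\lambda_1(Z)$ is positive and simple, with unit eigenvector $w$, then $Z[t]/\|Z[t]\|_F\to ww^T$ as $t$ increases to the escape time $1/\lambda_1(Z)$. If $w$ has no zero entry, its sign pattern therefore determines the factions.
\end{theorem}

The influencing agent is agent 1. A bar denotes deletion of the first entry of a vector, or of the first row and column of a matrix. We write column vectors as $d=(d_1,\bar d)$. As in \cite{ss}, a perturbation adds to the state a matrix
\[
\Delta(d)=\begin{bmatrix}d_1&\bar d^{\,T}\\ \bar d&0\end{bmatrix},
\]
and its magnitude is $\|d\|$. We have $\|\Delta(d)\|\le2\|d\|$, and Cauchy interlacing gives
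\begin{equation}\label{interlace}
\lambda_2(Z+\Delta(d))\le\lambda_1(\bar Z)\le\lambda_1(Z).
\end{equation}

\begin{definition}
A \emph{plan} consists of times $0\le t_1<\dots<t_r=T$ and vectors $d^{(1)},\dots,d^{(r)}$. Starting from $X_0$, the state follows \eqref{dyn} and jumps by $\Delta(d^{(k)})$ at time $t_k$. The \emph{cost} of the plan is $\sum_k\|d^{(k)}\|$. The initial state $X_0$ is \emph{regular} for the plan if the solution exists on $[0,T]$ and the state $X_f$ just after the last jump has a positive and simple largest eigenvalue. The plan \emph{achieves} $v^*\in\{-1,1\}^n$ from $X_0$ if, in addition, $X_f$ has a leading eigenvector with sign pattern $v^*$.
\end{definition}

We take $v_1^*=1$ and put $s=\bar v^*/\sqrt{n-1}$. Conjugation by $\operatorname{diag}(v^*)$ preserves the dynamics, norms and costs. The optimal costs defined below thus do not depend on $v^*$, and in lower bounds we take all entries of $v^*$ equal to $1$. If $X(t)$ solves \eqref{dyn}, so does $cX(ct)$ for $c>0$. A known bound on $\|X_0\|$ may therefore be normalized to one, and costs are measured in units of that bound.

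\section{Active Influence with Incomplete Information}
We now look for a single plan that achieves $v^*$ from every initial state consistent with what the agent knows.

\subsection{Main Result: The Cost of Ignorance}
The agent holds a symmetric estimate $\hat X$ with $\|\hat X\|\le1$ and accuracy $\delta\in[0,1]$. The accuracy refers either to the agent's own friendliness levels or to the whole network:
\begin{align*}
\mathcal U^{\loc}&=\{X_0:\ \|X_0\|\le1,\ \|(X_0-\hat X)e_1\|\le\delta\},\\
\mathcal U^{\glob}&=\{X_0:\ \|X_0\|\le1,\ \|X_0-\hat X\|\le\delta\}.
\end{align*}
For each $\hat X$, take the infimum of the costs of plans with at most $r$ perturbations that achieve $v^*$ from every $X_0\in\mathcal U^{\loc}$. Let $C_r^{\loc}(n,\delta)$ be the supremum of this quantity over $\hat X$, and define $C_r^{\glob}(n,\delta)$ in the same way. The index $r=\infty$ allows any finite number of perturbations. Clearly $C_r^{\glob}\le C_r^{\loc}$. For $\delta=1$ the worst estimate is $\hat X=0$, for which both sets are the whole unit ball. This is the \emph{blind} case.

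\begin{theorem}\label{thm:main}
Let $L=\delta\sqrt n$, and let $C_r$ denote either $C_r^{\loc}$ or $C_r^{\glob}$. As $L\to\infty$,
\[
C_r(n,\delta)=\Theta\big(L^{2/(2r-1)}\big)\quad\text{for each fixed } r\ge2,
\qquad
C_\infty(n,\delta)=\ln^2L+O\big(\ln^{5/3}L\big).
\]
For a single perturbation, $C_1^{\glob}(n,\delta)=\Theta(L)$ as $L\to\infty$, whereas $C_1^{\loc}(n,\delta)=\Theta(\sqrt n)$ as $n\to\infty$, uniformly in $\delta\in[0,1]$. The implied constants depend at most on $r$.
\end{theorem}

Information about the relationships of others is thus valuable to an agent who acts once. For an agent who acts twice or more, it does not change the order of the worst-case cost. Before proving Theorem~\ref{thm:main}, we treat the case $\delta=0$, where the mechanism is easiest to see.

\subsection{Exact Influence from Local Knowledge}
\begin{theorem}\label{thm:exact}
Let $\lambda>0$ and $u\in\mathbf R^{n-1}$, and suppose that $\lambda_1(\bar X_0)<\lambda-\|u\|^2/\lambda$. Consider the plan
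\[
t_1=0,\quad d^{(1)}=(\lambda,-u)-X_0e_1,\qquad
t_2=\frac1{2\lambda},\quad d^{(2)}=\Big(-\frac{4\|u\|^2}{\lambda},\,4u\Big).
\]
Then $X_0$ is regular, and $X_f$ has largest eigenvalue $2\lambda$ with eigenvector $(\lambda,u)$.
\end{theorem}

\begin{proof}
Let $Z$ be the state after the first jump, so that $Ze_1=(\lambda,-u)$, and let $H=I-Z/(2\lambda)$. Then $H_{11}=1/2$, and the Schur complement of this entry is
\[
S=I-\frac1{2\lambda}\Big(\bar X_0+\frac{uu^T}{\lambda}\Big)\succ\frac12I .
\]
Hence $H\succ0$, and by \eqref{flow} the state just before the second jump is $2\lambda(H^{-1}-I)$. Its lower right block is $2\lambda(S^{-1}-I)\prec2\lambda I$, so $\lambda_2(X_f)<2\lambda$ by \eqref{interlace}. The vector $w=(\lambda,u)$ equals $2\lambda He_1$. Therefore
\[
X_fw=2\lambda(2\lambda e_1-w)+\Delta(d^{(2)})w=(2\lambda^2,-2\lambda u)+(0,4\lambda u)=2\lambda w. \qedhere
\]
\end{proof}

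Neither the plan nor the resulting eigenvector depends on $\bar X_0$. When $\|X_0\|\le1$, the choice $\lambda=2$, $u=s$ achieves $v^*$ at cost less than $8$. As $u\to0$, the cost tends to $\|(\lambda I-X_0)e_1\|$. If $\lambda_1(X_0)>\max\{0,\lambda_1(\bar X_0)\}$, we may take $\lambda=\lambda_1(X_0)$. The limit is then the value of the Structural Balance Influence Index of \cite{ss} as its parameter $\epsilon$ tends to zero. That value can thus be approached knowing only one column of $X_0$ and one eigenvalue.

\subsection{Optimizing the Influence}
When the agent's own column is uncertain, the cancellation is only approximate. Two short lemmas control the error.

\begin{lemma}\label{lem:residual}
Let $Z$ be symmetric and let $\mu>\beta\ge\max\{0,\lambda_2(Z)\}$. If $\|Zw-\mu w\|\le\rho<(\mu-\beta)\|w\|$, then $\lambda_1(Z)$ is positive and simple, and it has an eigenvector within distance $\rho/(\mu-\beta)$ of $w$.
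\end{lemma}

\begin{proof}
The projection of $w$ on the eigenspaces with eigenvalue at most $\beta$ has norm at most $\rho/(\mu-\beta)<\|w\|$. The remainder of $w$ is nonzero, and at most one eigenvalue, counted with multiplicity, exceeds $\beta$. The remainder is therefore the required eigenvector.
\end{proof}

\begin{lemma}\label{lem:predict}
If $I-\tau Z\succ0$, then for every $q\in\mathbf R^n$,
\[
Z[\tau]\,(e_1-\tau q)=q+(I-\tau Z)^{-1}(Ze_1-q).
\]
\end{lemma}

\begin{proof}
Multiplied by $I-\tau Z$, both sides become $Ze_1-\tau Zq$.
\end{proof}

We say that a plan has \emph{precision} $g$ on one of the sets $\mathcal U$ if, for some $\gamma\ge1$, every $X_0\in\mathcal U$ is regular and $X_f$ has a leading eigenvector within distance $\delta/g$ of $(\gamma,s)$. The entries of $s$ have modulus greater than $1/\sqrt n$, so precision $L$ suffices to achieve $v^*$.

\begin{lemma}\label{lem:upper}
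For all $\hat X$ and $\delta$ and all sufficiently large $g$, there are plans of precision $g$
\begin{itemize}\itemsep0pt
\item[(a)] on $\mathcal U^{\glob}$, with one perturbation and cost $O(g)$;
\item[(b)] on $\mathcal U^{\loc}$, with any fixed number $r\ge2$ of perturbations and cost $O(g^{2/(2r-1)})$;
\item[(c)] on $\mathcal U^{\loc}$, with $\lceil\ln^2g\rceil+2$ perturbations and cost at most $\ln^2g+O(\ln^{5/3}g)$.
\end{itemize}
If $\hat X=0$, all the vectors $d^{(k)}$ lie in the span of $e_1$ and $(0,s)$.
\end{lemma}

\begin{proof}
For (a) we apply the construction of \cite{ss} to $\hat X$ at time $0$. Let $w=(1,s)$, $\mu=1+2g$, $f=(\mu I-\hat X)w$ and $d=(f_1-s^T\bar f,\bar f)$. Then $\|d\|=O(g)$ and $\Delta(d)w=f$, so $\|X_fw-\mu w\|\le\sqrt2\,\delta$. Now use \eqref{interlace} and Lemma~\ref{lem:residual} with $\beta=1$.

For (b) and (c), choose an integer $m\ge0$ and real numbers satisfying
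\[
\theta\ge4,\qquad \alpha\ge2\theta^2,\qquad \tau>0,\qquad m\tau\le1-2/\theta .
\]
The agent maintains an estimate of its own column, initially $\hat Xe_1$. To \emph{reset} the estimate to $q$ means to apply the perturbation $d=q-(\text{current estimate})$. This leaves the estimation error unchanged. All the estimates will be computed from $\hat Xe_1$ and the parameters alone. We also use the implication
\begin{equation}\label{helper}
\bar Z\preceq\beta I,\quad z_{11}\le\beta-\alpha,\quad \|\overline{Ze_1}\|\le b
\quad\Longrightarrow\quad \lambda_1(Z)\le\beta+b^2/\alpha ,
\end{equation}
which follows from $2b|x_1|\|\bar x\|\le\alpha x_1^2+(b^2/\alpha)\|\bar x\|^2$.

\emph{Withdrawal.} At the times $k\tau$, $0\le k<m$, reset the estimate to $-\alpha e_1$. After each wait of length $\tau$, update it to $-\alpha e_1/(1+\alpha\tau)$. Every reset after the first then adds a negative multiple of $e_1e_1^T$, of magnitude
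\[
\frac{\alpha^2\tau}{1+\alpha\tau}\le\min\{\alpha,\alpha^2\tau\}.
\]
Put $t_\circ=1-1/\theta$. By \eqref{helper} with $\beta=b=1$, the largest eigenvalue after the first reset is at most $1+1/\alpha\le1/t_\circ$. Later resets cannot increase it. So the solution exists and satisfies $\lambda_1(X(t))\le1/(t_\circ-t)$ throughout this phase. By Lemma~\ref{lem:predict} with $q=-\alpha e_1$, the wait starting at $k\tau$ multiplies the norm of the error by at most
\[
\frac1{1+\alpha\tau}\cdot\frac{t_\circ-k\tau}{t_\circ-(k+1)\tau}.
\]
The product telescopes, and $t_\circ-m\tau\ge1/\theta$. At time $m\tau$ the largest eigenvalue is therefore at most $\theta$, and the error has norm at most
\[
\varepsilon=\theta\delta(1+\alpha\tau)^{-m}\le\theta .
\]
Both statements also hold when $m=0$.

\emph{Feint.} At time $m\tau$, reset the estimate to $q=-(\alpha,\sqrt\alpha\,s)$, and call the resulting state $Z$. Since $\sqrt\alpha+\theta\le2\sqrt\alpha$, \eqref{helper} gives $\lambda_1(Z)\le\theta+4\le2\theta$. Wait for a time $\sigma=1/(4\theta)$. Then $I-\sigma Z\succeq I/2$ and $\lambda_1(Z[\sigma])\le4\theta$. By Lemma~\ref{lem:predict},
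\[
\|Z[\sigma]w-q\|\le2\varepsilon,\qquad\text{where } w=e_1-\sigma q=(1+\sigma\alpha,\ \sigma\sqrt\alpha\,s).
\]

\emph{Reversal.} At time $m\tau+\sigma$, apply
\[
d=\Big(\alpha+\frac{\alpha(1-\sigma)}{1+\sigma\alpha},\ \sqrt\alpha\,s\Big).
\]
Direct multiplication gives $\Delta(d)w=\alpha w-q$, so $\|X_fw-\alpha w\|\le2\varepsilon$. By \eqref{interlace}, $\lambda_2(X_f)\le4\theta\le\alpha/2$. As $4\varepsilon/\alpha<1\le\|w\|$, Lemma~\ref{lem:residual} shows that $X_0$ is regular and gives a leading eigenvector within $4\varepsilon/\alpha$ of $w$. Dividing by $\sigma\sqrt\alpha$, we see that the plan has precision
\begin{equation}\label{precision}
\frac{\alpha^{3/2}(1+\alpha\tau)^m}{16\,\theta^2}.
\end{equation}

The plan has $m+2$ perturbations. The first withdrawal, the feint and the reversal have magnitudes at most $\alpha+1$, $\alpha+\sqrt\alpha+1$ and $2\alpha+\sqrt\alpha$. Since $\alpha\ge32$, the cost is at most $5\alpha+m\min\{\alpha,\alpha^2\tau\}$.

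For (b), take $m=r-2$, $\theta=4$ and $\tau=1/(2r)$. The cost is at most $(r+3)\alpha$, and \eqref{precision} is at least a constant times $\alpha^{r-1/2}$. So $\alpha=O(g^{2/(2r-1)})$ suffices.

For (c), put $\ell=\ln g$ and take
\[
\theta=\ell^{1/3},\qquad m=\lceil\ell^2\rceil,\qquad \tau=(1-2/\theta)/m,\qquad \alpha=(1+3/\theta)\ell .
\]
For large $\ell$ these parameters are admissible, $\alpha^{3/2}\ge16\theta^2$, and
\[
m\ln(1+\alpha\tau)\ge m\alpha\tau-\tfrac12m\alpha^2\tau^2=(1+\theta^{-1}-6\theta^{-2})\ell-O(1)\ge\ell .
\]
Thus \eqref{precision} is at least $g$. The cost is at most $5\alpha+\alpha^2=\ell^2+O(\ell^{5/3})$.
\end{proof}

In the blind case the agent touches its relationships only twice, by opposite amounts. In plan (c), almost all of the cost goes into holding down its own self-confidence.

\subsection{Limits to Influence}
We now show that no plan does better. Fix a plan of cost at most $K$, where $K\ge1$, and a regular initial state $X_0$. Let $\mu=\lambda_1(X_f)$, so that the escape time is $t^*=T+1/\mu$. The jumps do not affect $\bar X$, and $\dot X\succeq0$ between jumps. Hence
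\begin{equation}\label{monotone}
\bar X(t)\succeq-\|X_0\|I,\qquad X(t)\succeq-(\|X_0\|+2K)I .
\end{equation}
For a unit vector $z\perp e_1$, the function $z^TXz$ is continuous, and between jumps its derivative is $\|Xz\|^2\ge(z^TXz)^2$. It remains finite before $t^*$, so
\begin{equation}\label{deadline}
\lambda_1(\bar X(t))\le\frac1{t^*-t}\qquad(0\le t<t^*).
\end{equation}
In particular, if $\lambda_1(\bar X_0)>0$, the agent faces the deadline $T<t^*\le1/\lambda_1(\bar X_0)$.

We follow the leading eigenvector backwards in time, using the classical linearization of a Riccati equation \cite{riccati}. Let $y$ be the continuous solution of $\dot y=-Xy$ on $[0,T]$ for which $y(T)$ is a leading eigenvector of $X_f$ and $\|y(0)\|=1$. It is unique up to sign. The vector $p=Xy$ is constant between jumps, because $\dot p=X^2y-X^2y=0$. Set $t_0=0$ and $y^{(k)}=y(t_k)$, and let $p^{(k)}$ be the value of $p$ after $k$ jumps. Then
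\begin{equation}\label{linear}
\dot y=-p,\qquad p^{(0)}=X_0y(0),\qquad p^{(k)}=p^{(k-1)}+\Delta(d^{(k)})y^{(k)},\qquad p^{(r)}=\mu y^{(r)} .
\end{equation}
It follows that
\begin{equation}\label{back}
\bar p^{(k)}-\bar p^{(k-1)}=y_1^{(k)}\bar d^{(k)},\qquad
y(0)=\frac{p^{(r)}}\mu+\int_0^Tp\,dt .
\end{equation}
Let $G_k$ be the supremum of $|y_1^{(k)}|\,\|\bar d^{(k)}\|$ over all regular $X_0$ with $\|X_0\|\le2$. We call $G=\sum_kG_k$ the \emph{leverage} of the plan. The next lemma bounds the leverage available at a given cost, and the one after it gives the leverage needed for success.

\begin{lemma}\label{lem:leverage}
Consider a plan with $r$ perturbations, duration $T\le2$ and cost at most $K$, where $K\ge1$.
\begin{itemize}\itemsep0pt
\item[(i)] If $r=1$ then $G=O(K)$, and if $r\ge2$ then $G=O(K^{r-1/2})$, with constants depending only on $r$.
\item[(ii)] For every $r$, $G\le\exp\big(\frac{1+T}2\sqrt K+cK^{1/3}\big)$, where $c$ is an absolute constant.
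\end{itemize}
\end{lemma}

\begin{proof}
Let $X_0$ be regular with $\|X_0\|\le2$.

(i) By \eqref{linear},
\[
\|y^{(k)}\|\le\|y^{(k-1)}\|+2\|p^{(k-1)}\|,\qquad \|p^{(k)}\|\le\|p^{(k-1)}\|+2K\|y^{(k)}\| .
\]
For $k\ge1$, induction gives $\|y^{(k)}\|=O(K^{k-1})$ and $\|p^{(k)}\|=O(K^k)$, so $G_k=O(K^k)$. It remains to improve the bound on $G_r$ when $r\ge2$.

Let $Z$ be the state just after jump $r-1$, and put $H=I-(t_r-t_{r-1})Z$. Then $y^{(r)}=Hy^{(r-1)}$, and $H\succ0$ because the solution has not escaped. By \eqref{monotone}, $\bar H\preceq5I$ and $H\preceq9KI$. For every unit vector $z\perp e_1$, the Cauchy--Schwarz inequality for $H$ gives
\[
(z^THy^{(r-1)})^2\le45K\|y^{(r-1)}\|^2 .
\]
Hence $\|\bar y^{(r)}\|=O(K^{r-3/2})$. If $|y_1^{(r)}|\le K^{r-3/2}$, then $|y_1^{(r)}|\|\bar d^{(r)}\|\le K^{r-1/2}$. Otherwise
\[
\mu=\frac{\|p^{(r)}\|}{\|y^{(r)}\|}\le2K+\frac{\|p^{(r-1)}\|}{K^{r-3/2}}=O(K),
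\]
and \eqref{back} gives $|y_1^{(r)}|\|\bar d^{(r)}\|=\|\mu\bar y^{(r)}-\bar p^{(r-1)}\|=O(K^{r-1/2})$.

(ii) We first control $\bar y$ by a quantity that the jumps do not change. By \eqref{monotone}, the matrix $R=(3I+\bar X)^{-1}$ satisfies $0\prec R\preceq I$. The function $\Psi=\bar y^TR\bar y$ is continuous, and $\Psi(0)\le1$. With $\zeta=(0,R\bar y)$, between jumps we have
\[
\dot\Psi=-\|X\zeta\|^2-2\zeta^TXy=\|y\|^2-\|X\zeta+y\|^2\le\|y\|^2 .
\]
Let $T'=\max\{0,T-K^{-1/3}\}$ and $\Gamma=5+K^{1/3}$. On $[0,T']$ we have $3I+\bar X\preceq\Gamma I$, by \eqref{deadline} if $T'>0$ and by $\|X_0\|\le2$ otherwise. Thus $\|\bar y\|^2\le\Gamma\Psi$ on this interval, and
\[
\|y(t)\|^2\le\phi(t)^2,\qquad\text{where}\quad
\phi(t)=\Big(y_1(t)^2+\Gamma+\Gamma\int_0^t\|y\|^2\Big)^{1/2}.
\]

Consider $E=\phi^2+p_1^2/K$ on $[0,T']$. Initially $E\le5+\Gamma$. Between jumps,
\[
\dot E\le2\phi|p_1|+\Gamma\phi^2\le(\sqrt K+\Gamma)E .
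\]
A jump $d$ leaves $\phi$ fixed and changes $p_1$ by $d^Ty$. So it changes $p_1/\sqrt K$ by at most $\kappa\phi$, where $\kappa=\|d\|/\sqrt K$. The matrix $\left[\begin{smallmatrix}1&0\\ \kappa&1\end{smallmatrix}\right]$ has norm $\kappa/2+\sqrt{1+\kappa^2/4}\le e^{\kappa/2}$, so $E$ grows by a factor of at most $e^\kappa$. The values of $\kappa$ sum to at most $\sqrt K$. Therefore, on $[0,T']$,
\[
\|y\|\le M:=\sqrt{5+\Gamma}\,\exp\Big(\frac{1+T}2\sqrt K+\Gamma\Big),\qquad \|p\|\le2+2KM\le4KM .
\]

On the remaining interval we use $E'=\|y\|+K^{-2/3}\|p\|$, which starts at no more than $5K^{1/3}M$. Between jumps it grows at a rate of at most $K^{2/3}E'$, and a jump $d$ multiplies it by at most $1+2K^{-2/3}\|d\|$. Since $T-T'\le K^{-1/3}$, we get $\|y\|\le5K^{1/3}Me^{3K^{1/3}}$ on all of $[0,T]$. This bound does not depend on $X_0$. Multiplying it by $\sum_k\|\bar d^{(k)}\|\le K$ proves (ii).
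\end{proof}

\begin{lemma}\label{lem:brouwer}
For every $\delta\in(0,1]$ there is an estimate $\hat X$ such that any plan achieving $v^*$ from all of $\mathcal U^{\glob}$ has $T<1$ and $G\ge\delta\sqrt n/60$.
\end{lemma}

\begin{proof}
We arrange the other agents in hostile pairs, find a pair that the plan hardly touches, and use a fixed point to construct a network in which this pair is hard to reconcile. Let $N=\lfloor(n-1)/2\rfloor\ge n/4$ and $\eta=\delta/2$, and put
\[
h_i=\frac{e_{2i}-e_{2i+1}}{\sqrt2},\qquad \Pi=\sum_{i=1}^Nh_ih_i^T,\qquad \hat X=(1-\eta)\Pi .
\]
Since $\Pi\in\mathcal U^{\glob}$ and $\lambda_1(\bar\Pi)=1$, \eqref{deadline} gives $T<1$. Define
\[
F_i=\sum_{k:\,\bar d^{(k)}\ne0}G_k\,\frac{|d^{(k)}_{2i}|+|d^{(k)}_{2i+1}|}{\|\bar d^{(k)}\|}.
\]
By Cauchy--Schwarz, $\sum_iF_i\le\sqrt{2N}\,G$. Fix $i$ with $F:=F_i\le\sqrt{2/N}\,G\le3G/\sqrt n$, and write $h=h_i$. By \eqref{back}, for every $X_0\in\mathcal U^{\glob}$, each of $p_{2i}$ and $p_{2i+1}$ has total variation at most $F$.

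Let $P$ be the projection that sets coordinates $2i$ and $2i+1$ to zero. For $z$ in the closed unit ball of the range of $P$, let
\[
X_0(z)=\hat X+\eta(hz^T+zh^T).
\]
As $z\perp h$, the added term has norm $\eta\|z\|$, so $X_0(z)\in\mathcal U^{\glob}$. Let $v(z)$ be the unit vector $y(0)$ for this initial state, with the sign chosen so that $y(T)$ is positive. The trajectory depends continuously on $z$, and the leading eigenvalue of $X_f$ is always simple, so $v(z)$ is continuous. By Brouwer's theorem there is a $z$ with $z=Pv(z)$. Fix this $z$, and write $v=v(z)$ and $X_0=X_0(z)$.

Since $X_0(e_{2i}+e_{2i+1})=0$, we have $p^{(0)}_{2i}=-p^{(0)}_{2i+1}$. One of these numbers is nonpositive, while both coordinates of $p^{(r)}$ are positive. For $j\in\{2i,2i+1\}$ it follows that $|p_j^{(0)}|\le F$, and hence that $|p_j^{(k)}|\le2F$ for all $k$. Also $h\perp e_1$ and $h^TX_0h=1-\eta\ge1/2$, so $t^*\le2$ by \eqref{deadline}. The second identity in \eqref{back} now gives $|v_j|\le2Ft^*\le4F$. Using $X_0h=(1-\eta)h+\eta z$, we obtain
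\[
\eta(1-32F^2)\le\eta\|Pv\|^2=\eta z^Tv=h^Tp^{(0)}-(1-\eta)h^Tv\le5\sqrt2\,F\le8F .
\]
If $F<\eta/10$, then $F<1/20$, and this inequality gives $0.92\,\eta<0.8\,\eta$. Hence $F\ge\delta/20$, and $G\ge\delta\sqrt n/60$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemma~\ref{lem:upper} with $g=L$, together with $C_r^{\glob}\le C_r^{\loc}$ and $C_1^{\loc}(n,\delta)\le C_1^{\glob}(n,1)$.

For the lower bounds, take $\hat X$ from Lemma~\ref{lem:brouwer} and a successful plan with at most $r$ perturbations. Let $K$ be the larger of its cost and $1$. Since $G\ge L/60$, Lemma~\ref{lem:leverage}(i) gives $K=\Omega(L)$ for $r=1$ and $K=\Omega(L^{2/(2r-1)})$ for fixed $r\ge2$. For arbitrary $r$, Lemma~\ref{lem:leverage}(ii) and $T<1$ give
\[
\sqrt K+cK^{1/3}\ge\ln(L/60).
\]
So either $K\ge\ln^2L$, or $\sqrt K\ge\ln L-O(\ln^{2/3}L)$. In both cases $K\ge\ln^2L-O(\ln^{5/3}L)$.

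It remains to bound $C_1^{\loc}$ from below. Take $\hat X=0$. For every $\delta$, the set $\mathcal U^{\loc}$ contains all matrices of the unit ball with zero first column. Suppose that one perturbation $d$, applied at time $T$, succeeds on all of them. The state $e_2e_2^T$ forces $T<1$, and the state $0$ forces all entries of $\bar d$ to be positive. Let $d_j$ be the smallest of these entries. Let $z$ be the unit vector obtained from $d$ by setting coordinates $1$ and $j$ to zero and normalizing, so that $z^Td\ge\sqrt{n-2}\,d_j$. Put
\[
Z=-\tfrac12(e_jz^T+ze_j^T),\qquad X_0=Z(I+TZ)^{-1}.
\]
Then $\|X_0\|\le1$, $X_0e_1=0$ and $X_f=Z+\Delta(d)$. A positive leading eigenvector $w$ of $X_f$ satisfies
\[
\mu w_j=d_jw_1-\tfrac12z^Tw,\qquad \mu z^Tw=(z^Td)w_1-\tfrac12w_j .
\]
Hence $(\mu^2-\frac14)w_j=(\mu d_j-\frac12z^Td)w_1$. The left side is nonnegative because $\mu\ge\lambda_1(\bar Z)=\frac12$, so $\mu\ge\frac12\sqrt{n-2}$. Since $\mu\le\frac12+2\|d\|$, we conclude that $\|d\|\ge(\sqrt{n-2}-1)/4$.
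\end{proof}

\subsection{Blind Influence in Random Networks}
The network in Lemma~\ref{lem:brouwer} is chosen to defeat the plan. In a Gaussian network the same laws hold with $\sqrt{\ln n}$ in place of $\sqrt n$. Let the entries of $X_0$ on and above the diagonal be independent centered Gaussians, with variance $1/(4n)$ off the diagonal and $1/(2n)$ on it. This law is invariant under orthogonal conjugation, and both $\|X_0\|$ and $\lambda_1(\bar X_0)$ tend to $1$ in probability \cite{agz}. Fix $\pi_0\in(0,1)$. Let $C_r^{\mathrm{rand}}(n)$ be the infimum of the costs of plans, chosen without seeing $X_0$ and having at most $r$ perturbations, that achieve $v^*$ with probability at least $\pi_0$.

\begin{theorem}\label{thm:random}
As $n\to\infty$, we have $C_1^{\mathrm{rand}}(n)=\Theta(\sqrt{\ln n})$, and $C_r^{\mathrm{rand}}(n)=\Theta\big((\ln n)^{1/(2r-1)}\big)$ for each fixed $r\ge2$. If $(\ln\ln n)^2\le r\le n/8$, then
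\[
C_r^{\mathrm{rand}}(n)=\big(\tfrac14+o(1)\big)(\ln\ln n)^2 .
\]
\end{theorem}

We use three standard facts \cite{ds,vershynin}.
\begin{itemize}\itemsep0pt
\item[(G1)] A uniform unit vector in $\mathbf R^m$ has inner product of modulus greater than $t$ with a given unit vector with probability at most $2e^{-mt^2/2}$.
\item[(G2)] An $m'\times m$ matrix of independent standard Gaussians, $m'\ge m$, has least singular value below $\sqrt{m'}-\sqrt m-t$ with probability at most $e^{-t^2/2}$.
\item[(G3)] Let $\chi_1,\dots,\chi_m$ be centered and jointly Gaussian, with variances at most $1$ and $\mathbf E(\chi_i-\chi_j)^2\ge1/2$ for $i\ne j$. Then $\max_i\chi_i\ge c_0\sqrt{\ln m}$ with probability at least $1-m^{-c_0}$, for an absolute constant $c_0>0$. This is Sudakov's inequality combined with Gaussian concentration.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Choose $\epsilon_n\to0$ such that $\|X_0\|\le1+\epsilon_n$ and $\lambda_1(\bar X_0)\ge1/(1+\epsilon_n)$ with probability tending to one. Given a plan, let $V$ be a subspace containing $e_1$ and all the $d^{(k)}$, and let $Q$ be the orthogonal projection on $V^\perp$. Let $U$ be independent of $X_0$ and uniformly distributed among the orthogonal matrices that fix $V$ pointwise. Conjugation by $U$ fixes every $\Delta(d^{(k)})$. Replacing $X_0$ by $UX_0U^T$ therefore preserves its law and its regularity, and replaces a leading eigenvector $w$ of $X_f$ by $Uw$.

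\emph{Upper bounds.} Take a plan from Lemma~\ref{lem:upper} with $\hat X=0$, $\delta=1$ and $g=5\sqrt{\ln n}$. Rescale it for the ball of radius $1+\epsilon_n$, which multiplies its cost by $1+\epsilon_n$. Let $V$ be spanned by $e_1$ and $(0,s)$. For $X_0$ in this ball, $w=(\gamma,s)+f$ with $\|f\|\le1/g$. The component of $f$ in $V$ changes each entry of $(\gamma,s)$ by a fraction of at most $1/g$. By (G1) and a union bound, with probability tending to one every entry of $UQf$ has modulus at most $3g^{-1}\sqrt{(\ln n)/n}=3/(5\sqrt n)$. So $Uw$ has sign pattern $v^*$ with probability tending to one. The costs are as claimed, and plan (c) has fewer than $(\ln\ln n)^2$ perturbations for large $n$.

\emph{Lower bounds.} Let $n$ be large, and consider a plan with at most $n/8$ perturbations that succeeds with probability at least $\pi_0$. By \eqref{deadline}, $T\le1+\epsilon_n\le2$. Choose $V$ of dimension $\lfloor n/8\rfloor+1$. In orthonormal bases, the map $QX_0:V\to V^\perp$ has independent Gaussian entries of variance $1/(4n)$. Since $(\sqrt7-1)/(2\sqrt8)>1/4$, (G2) shows that with probability tending to one
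\begin{equation}\label{good}
\|X_0\|\le2,\qquad \lambda_1(\bar X_0)\ge\tfrac12,\qquad \|QX_0x\|\ge\tfrac14\|x\|\quad\text{for all }x\in V .
\end{equation}

Fix a regular $X_0$ satisfying \eqref{good}, and put $v=y(0)$ and $w=p^{(r)}$. The jumps of $p$ lie in $V$, so $Qp$ is constant. Hence $Qw=QX_0v$, and \eqref{back} gives $Qv=t^*Qw$, where $t^*\le2$. It follows that
\[
\tfrac14\|(I-Q)v\|\le\|Qw-QX_0Qv\|\le5\|Qw\| ,
\]
and so $1=\|v\|\le22\|Qw\|$. Also $\|\bar w\|\le2+G$ by \eqref{back}. Put $f=(I-Q)w/\|Qw\|$. Since $e_1\in V$, we have $\|\bar f\|\le A:=22(2+G)$. For our fixed $X_0$, the vector $Uw/\|Qw\|$ has the law of
\[
f+\frac{Q\xi}{\|Q\xi\|},
\]
where $\xi$ is a standard Gaussian vector in $\mathbf R^n$.

At most $n/4$ indices $j\ge2$ have $|f_j|>2A/\sqrt n$, and at most $2\dim V\le n/4+2$ have $Q_{jj}<1/2$. At least $n/2-3$ indices $j\ge2$ remain. Each row of $Q$ has norm at most one, and thus has fewer than $16$ entries of modulus greater than $1/4$. Among the remaining indices we can therefore choose greedily a set $J$ of size at least $(n/2-3)/16$ with $|Q_{ij}|\le1/4$ for distinct $i,j\in J$.

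The variables $(Q\xi)_j$, $j\in J$, satisfy the hypotheses of (G3), and so do their negatives. With probability tending to one, uniformly in $X_0$ and the plan, their maximum exceeds $c_1\sqrt{\ln n}$, their minimum is below $-c_1\sqrt{\ln n}$, and $\|Q\xi\|\le2\sqrt n$. Here $c_1>0$ is absolute. If $4A\le c_1\sqrt{\ln n}$, then on this event $Uw$ has entries of both signs. Averaging over $X_0$, the plan would then succeed with probability $o(1)$, a contradiction.

Thus $G=\Omega(\sqrt{\ln n})$. Lemma~\ref{lem:leverage}(i) gives the bounds for fixed $r$. Lemma~\ref{lem:leverage}(ii), with $T\le1+\epsilon_n$, gives $\sqrt K\ge(\frac12-o(1))\ln\ln n$.
\end{proof}

\section{Illustrative Example}
In this section, we interpret Theorem~\ref{thm:exact} for a mediator and two feuding parties. Suppose that $x_{22}=x_{33}=0$ and $x_{23}=-c$, where the mediator knows only that $0\le c<1$. It wants all three agents in one faction, and takes $\lambda=2$ and $u=(1,1)$. At time $0$ it sets its own column to $(2,-1,-1)$, becoming the enemy of both parties. At time $1/4$ it applies $d=(-4,4,4)$ without observing the network. By \eqref{flow}, the resulting state is
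\[
X_f=\frac8{3+c}\begin{bmatrix}1&-1&-1\\[2pt] -1&\frac7{4-c}&\frac{1-2c}{4-c}\\[4pt] -1&\frac{1-2c}{4-c}&\frac7{4-c}\end{bmatrix}
+4\begin{bmatrix}0&1&1\\1&-1&0\\1&0&-1\end{bmatrix}.
\]
Every entry depends on the unknown $c$, and for $c>1/2$ the parties are still hostile when the mediator stops acting. Yet for every $c\in[0,1)$ the largest eigenvalue is $4$, with eigenvector $(2,1,1)$. The network reaches harmony with the same limiting proportions and the same escape time $1/2$, whatever the depth of the feud in this range.

\section{Conclusions}
We have determined what ignorance of the initial state costs an agent who wishes to choose the factions under $\dot X=X^2$ with a plan fixed in advance. Given a bound on the spectral norm, two perturbations and knowledge of the agent's own column give exact control of the leading eigenvector. With the bound alone, the least cost is of order $n^{1/(2r-1)}$ for a fixed number $r\ge2$ of perturbations, and is asymptotic to $\frac14\ln^2n$ for an unrestricted number. The squared logarithm comes from a deadline. The agent must reduce its uncertainty by a factor of $\sqrt n$ before the rest of the network splits on its own, and reducing it at exponential rate $\alpha$ costs $\alpha^2$ per unit time.

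Several questions remain. We have not found the leading constants for fixed $r$, and we expect, but have not proved, that the restriction $r\le n/8$ in Theorem~\ref{thm:random} can be removed. One could let the agent take noisy measurements of its own relationships as the plan unfolds, and ask how measurement trades against effort. Finally, our plans are designed for the exact equation \eqref{dyn}, and it would be useful to know how much of their advantage survives when friendliness levels saturate or relationships are not mutual.

\begin{thebibliography}{99}\itemsep0pt
\bibitem{heider} F. Heider, Attitudes and cognitive organization, \emph{J. Psychol.} 21 (1946) 107--112.
\bibitem{ch} D. Cartwright and F. Harary, Structural balance: a generalization of Heider's theory, \emph{Psychol. Rev.} 63 (1956) 277--293.
\bibitem{review} G. Vaccario, P. J. G\'orski, G. Andres, M. S. Mariani and J. A. Ho{\l}yst, Structural balance in complex networks: from measurement to dynamics, emergence and implications, arXiv:2611.21963 (2026).
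\bibitem{kulakowski} K. Ku{\l}akowski, P. Gawro\'nski and P. Gronek, The Heider balance: a continuous approach, \emph{Int. J. Mod. Phys. C} 16 (2005) 707--716.
\bibitem{marvel} S. A. Marvel, J. Kleinberg, R. D. Kleinberg and S. H. Strogatz, Continuous-time model of structural balance, \emph{Proc. Natl. Acad. Sci. USA} 108 (2011) 1771--1776.
\bibitem{ss} T. H. Summers and I. Shames, Active influence in dynamical models of structural balance in social networks, \emph{EPL} 103 (2013) 18001.
\bibitem{ssc} I. Shames, T. H. Summers and M. Cantoni, Manipulating factions evolved in signed networks, \emph{Proc. 21st Int. Symp. on Mathematical Theory of Networks and Systems}, Groningen, 2014.
\bibitem{wongkaew} S. Wongkaew, M. Caponigro, K. Ku{\l}akowski and A. Borz\`i, On the control of the Heider balance model, \emph{Eur. Phys. J. Special Topics} 224 (2015) 3325--3342.
\bibitem{lk} J.-S. Li and N. Khaneja, Control of inhomogeneous quantum ensembles, \emph{Phys. Rev. A} 73 (2006) 030302.
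\bibitem{ks} I. Klickstein and F. Sorrentino, Controlling network ensembles, arXiv:2005.11675 (2020).
\bibitem{riccati} H. Abou-Kandil, G. Freiling, V. Ionescu and G. Jank, \emph{Matrix Riccati Equations in Control and Systems Theory}, Birkh\"auser, 2003.
\bibitem{agz} G. W. Anderson, A. Guionnet and O. Zeitouni, \emph{An Introduction to Random Matrices}, Cambridge University Press, 2010.
\bibitem{ds} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, North-Holland, 2001, 317--366.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
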